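\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\begin{document}

\title{Gossip on compact manifolds: a spectral criterion for global consensus on symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riemannian gossip, two neighboring nodes of a network are drawn at random and move towards each other along a geodesic. We determine the compact symmetric spaces on which this algorithm, with steps $ct^{-b}$ ($0<c<1/2$, $3/4<b\le1$), converges almost surely to a common value on every connected network from almost every initial configuration. They are the simply connected ones whose irreducible factors satisfy $\mu_1\le2\rho$, where $\mu_1$ is the first nonzero Laplace eigenvalue and $\rho$ the Ricci curvature. Simple connectivity alone is not enough: gossip succeeds on $SU(m)$, and fails for some networks on $\mathrm{Spin}(7)$. When the criterion holds, a variant with added vanishing noise brings all nodes within $\varepsilon$ of each other with high probability, from every initial configuration, in time polynomial in $1/\varepsilon$ and the inverse spectral gap of the network. On an arbitrary compact manifold, a uniform absence of spurious minima is shown to be equivalent to the existence of flows that shrink the metric on average, and to imply the same polynomial bound.
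\end{abstract}

\section{Introduction}

Gossip algorithms let the nodes of a network agree on a value through random pairwise exchanges. As a toy example, take vehicles that must choose a common heading, and let two of them turn slightly towards each other whenever they communicate. If the vehicles form a ring and their headings wind once around the circle, these corrections can cancel forever. This cannot happen when the values are real numbers. The geometry of the state space thus decides whether local compromises lead to global agreement.

Bonnabel \cite{bonnabel} studied geodesic gossip as a stochastic gradient descent, proved its convergence on the cone of covariance matrices, and asked for general results and convergence bounds on other complete manifolds, the circle \cite{sarlette} among them. Convergence is known in nonpositive curvature on simply connected spaces, and for initial values in a small ball \cite{tron,bj}. Global results on compact manifolds mainly concern gradient flows. Almost global consensus holds on every network for spheres of dimension at least two \cite{mtg} and, with the chordal cost, for Stiefel manifolds of $r$-frames in $\RR^m$ with $r\le m-2$ \cite{mb}. It fails for some network when the manifold is not simply connected \cite{markdahl}. This suggests that, at least on symmetric spaces, topology is the only obstruction. We show that it is not, and we find the exact criterion.

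Section \ref{sec:alg} describes the algorithm and a noisy variant. Section \ref{sec:res} contains four theorems. Theorem \ref{thm:dual} characterizes the compact manifolds on which the disagreement of every network can be reduced at a uniform rate by small moves. Theorem \ref{thm:poly} is a polynomial bound for the noisy variant. Theorem \ref{thm:plain} treats the original algorithm, cut locus included. Theorem \ref{thm:main}, the main result, is the classification of compact symmetric spaces. Section \ref{sec:ex} applies it to spheres, groups and Grassmann manifolds. An appendix contains an expansion of the distance.

Averaging second variations over a family of vector fields is the method of Lawson and Simons \cite{ls}, which was related to stochastic flows in \cite{er}. The comparison of $\mu_1$ with $2\rho$ is Smith's test for the stability of the identity as a harmonic map \cite{smith}, and $\mu_1<2\rho$ excludes nonconstant stable harmonic maps into an irreducible symmetric space \cite{hw,ohnita}. Closest to our work, Kajigaya \cite{kajigaya} excluded stable harmonic maps from weighted graphs into certain homogeneous K\"ahler manifolds and simply connected symmetric spaces. We therefore claim no novelty for the mere absence of spurious minima on such spaces. To our knowledge, the new parts are the converse to the averaging method, the two global convergence theorems, and the finite networks that make the spectral condition necessary.

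\section{Gossip on Riemannian manifolds}\label{sec:alg}

\subsection{Standard gossip in $\RR^n$}

A \emph{network} is a connected graph on $N\ge2$ nodes, with probabilities $p_e>0$ on its edges that sum to one. Its spectral gap $\lambda$ is the second smallest eigenvalue of the form $\sum_{e=\{i,j\}}p_e(f_i-f_j)^2$. In standard gossip, edges are drawn independently with law $p$, and their endpoints average their values. The disagreement is reduced by a factor $\varepsilon$ in $O(\lambda^{-1}\log(1/\varepsilon))$ exchanges \cite{boyd}.

\subsection{The geodesic algorithm}

Let $(\M,g)$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$. Let $d$ be its distance and $D=d^2$. Volumes are normalized to one. For a configuration $w=(w^1,\dots,w^N)\in\M^N$ put
$$C(w)=\frac12\sum_{e=\{i,j\}}p_eD(w^i,w^j),\qquad \diam w=\max_{i,j}d(w^i,w^j).$$
A \emph{consensus} is a configuration with $C(w)=0$. The form above has trace $2$. Using this, and applying the form to $f_k=d(w^i,w^k)$, we get
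\begin{equation}\label{eq:gap}
N\le4/\lambda,\qquad(\diam w)^2\le4C(w)/\lambda.
\end{equation}
At step $t\ge1$ an edge $e_t$ is drawn independently with law $p$. Each of its endpoints covers a fraction $\gamma_t$ of a minimizing geodesic joining them, chosen measurably. This is the algorithm of \cite{bonnabel}:
\begin{equation}\label{eq:alg}
w_{t+1}=\exp_{w_t}(-\gamma_tH(e_t,w_t)),
\end{equation}
where $H(\{i,j\},w)$ has components $-\exp_{w^i}^{-1}w^j$ at $i$, $-\exp_{w^j}^{-1}w^i$ at $j$, and zero elsewhere. We use the steps
\begin{equation}\label{eq:steps}
\gamma_t=ct^{-b},\qquad0<c<1/2,\quad3/4<b\le1.
\end{equation}

Call $w$ \emph{regular} if no edge joins a point to its cut locus. Regular configurations form an open set of full measure, on which $C$ is smooth and $\sum_ep_eH(e,w)=\nabla C(w)$. As $D$ is semiconcave, for regular $w$ we have
\begin{equation}\label{eq:taylor}
C(\exp_wv)\le C(w)+\langle\nabla C(w),v\rangle+K\max_i|v^i|^2.
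\end{equation}
Unless stated otherwise, $K$ and $\kappa$ are large and small positive constants that depend only on $\M$ and may change from line to line. We fix $\varepsilon_0\le1$, below a quarter of the injectivity radius, such that every ball $B(o,2\varepsilon_0)$ is strongly convex and $\Hess D(o,\cdot)\ge g$ on it.

\subsection{Limits of the algorithm and a noisy variant}

A fine ring laid along a closed geodesic stays on it as long as neighbors remain close, even if that geodesic is unstable. For a bound that is uniform in the initial configuration, we add noise.

\emph{Noisy gossip} runs in continuous time $t\ge4$. Edge $e$ is activated by a Poisson clock of rate $p_e$, and then performs \eqref{eq:alg}. There is thus one exchange per unit time on average. Between activations, the nodes follow independent Brownian motions with generator $\gamma_tT_t\Delta$, where
\begin{equation}\label{eq:schedule}
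T_t=2^{-k/9},\qquad\gamma_t=T_t^6\qquad\text{for }2^k\le t<2^{k+1}.
\end{equation}
The schedule does not depend on the network, and the nodes share no noise.

\section{Convergence results}\label{sec:res}

\subsection{Manifolds that shrink on average}

Let $V_0,\dots,V_q$ be smooth vector fields on $\M$, with flows $\Psi^a_s$. They act on $\M^N$ by moving all nodes simultaneously. Put
$$L_sf=f\circ\Psi^0_{s^2}-f+\sum_{a=1}^q\bigl(f\circ\Psi^a_s+f\circ\Psi^a_{-s}-2f\bigr).$$
\noindent\textbf{Assumption A.} \emph{There are such fields and $\delta>0$ for which $L_sD\le-\delta s^2D^2+o(s^2)$ as $s\to0$, uniformly on $\M\times\M$.}

\medskip
By Jensen's inequality, this gives for every network
\begin{equation}\label{eq:super}
L_sC\le-2\delta s^2C^2+o(s^2).
\end{equation}
Every local minimum of $C$ is then a consensus. At any other regular critical point $\sum_{a\ge1}\Hess C(V_a,V_a)<0$, so the Hessian has a negative eigenvalue.

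Let $\mathcal L$ denote the Lie derivative, and $R$ the curvature tensor, with $R(v,u,u,v)\ge0$ on spheres. The average effect of the flows on the metric is
\begin{equation}\label{eq:Q}
\begin{aligned}
Q(u)&=\tfrac12\Bigl(\mathcal L_{V_0}g+\sum_{a\ge1}\mathcal L_{V_a}^2g\Bigr)(u,u)\\
&=\langle\nabla_uW,u\rangle+\sum_{a\ge1}\bigl(|\nabla_uV_a|^2-R(V_a,u,u,V_a)\bigr),
\end{aligned}
\end{equation}
where $W=V_0+\sum_{a\ge1}\nabla_{V_a}V_a$. The first theorem says that if every network can be improved at a uniform rate, then one finite family of flows improves them all.

\begin{thm}\label{thm:dual}
For a compact manifold $\M$, the following are equivalent, and they imply Assumption A.
\begin{enumerate}
\item[(a)] There are $\delta,s_0>0$ such that, for every network, configuration $w$ and $0<s\le s_0$, some $y$ with $\max_id(w^i,y^i)\le s$ satisfies $C(y)\le(1-\delta s^2)C(w)$.
\item[(b)] There are smooth fields $V_0,\dots,V_q$ for which $Q$ is negative definite.
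\end{enumerate}
\end{thm}

\begin{proof}
Assume (b). For some $\delta>0$ and all small $s$, the pullbacks of $g$ by the $2q+1$ maps in $L_s$ have sum at most $(2q+1-\delta s^2)g$. Apply these maps to a minimizing geodesic, and bound squared distance by energy. This gives $L_sD\le-\delta s^2D$, hence Assumption A since $D$ is bounded. It also shows that one of the maps multiplies $C(w)$ by at most $1-\delta s^2/(2q+1)$. The maps move points by $O(s)$, so (a) follows.

Assume (a). Fix a small $s$ and a dense sequence $(x_i)$ in $\M$. For each probability vector $p$ on the pairs of $\{1,\dots,N\}$, some $y\in\prod_{i\le N}\bar B(x_i,s)$ satisfies
$$\sum p_{ij}\bigl[D(y_i,y_j)-(1-\delta s^2)D(x_i,x_j)\bigr]\le0.$$
This is (a) for positive weights, and follows by compactness for the others. By the minimax theorem, there is a random $y$ for which every bracket has nonpositive expectation. A weak limit as $N\to\infty$ gives a probability $\nu$ on $\prod_{i\ge1}\bar B(x_i,s)$ with this property for all pairs.

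Hence $V(x_i)=\exp_{x_i}^{-1}y_i$ extends to a Lipschitz section of $T\M\otimes L^2(\nu)$, with $|V(x)|\le s$ a.s. and
$$\EE\,D(\exp_xV(x),\exp_{x'}V(x'))\le(1-\delta s^2)D(x,x').$$
By Rademacher's theorem for Hilbert-valued maps, $V$ is differentiable at almost every $x$. At such a point take $x'=\exp_x(\ell u)$ with $|u|=1$, use \eqref{eq:app1}, divide by $\ell^2$ and let $\ell\to0$:
$$2\langle\nabla_u\EE V,u\rangle+(1-Ks)\EE|\nabla_uV|^2-\EE R(V,u,u,V)\le-\delta s^2+Ks^3.$$
Let $W=2\EE V$, and let $V_1,V_2,\dots$ be the components of $\sqrt{1-Ks}\,V$ in an orthonormal basis of $L^2(\nu)$. The rescaling changes the curvature term by $O(s^3)$. So, for $s$ small enough, the second line of \eqref{eq:Q} is at most $-\delta s^2/2$ for almost every $x$ and all unit $u$.

By Dini's theorem $\sum|V_a|^2$ converges uniformly. Keeping finitely many fields therefore changes the curvature term as little as we wish, and it only lowers the derivative term. Now mollify the fields in charts and glue with a partition of unity. The new fields are uniformly close to the old ones. Their covariant derivatives are uniformly close to local averages of the old derivatives. Since \eqref{eq:Q} is convex in the derivatives, it remains negative. Setting $V_0=W-\sum\nabla_{V_a}V_a$ gives (b).
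\end{proof}

\subsection{Consensus in polynomial time}

\begin{thm}\label{thm:poly}
Let $\M$ satisfy Assumption A. There is $K$, depending only on $\M$, such that for every network, every initial configuration and every $\varepsilon\in(0,1]$, noisy gossip satisfies
$$\mathbb P(\diam w_t\le\varepsilon\text{ for all }t\ge t_0)\ge1-\exp(-t_0^{1/14})$$
whenever $t_0\ge K(\lambda\varepsilon^2)^{-27}$. In particular $\diam w_t\to0$ a.s.
\end{thm}

The exponents are not optimized. The theorem concerns the disagreement only, as the noise keeps moving the common value. Hitting times of Langevin algorithms for smooth costs with strict saddles were studied in \cite{zlc}, and bounding a Fisher information by the decay of entropy is standard \cite{bal}. Here the cost is not smooth. The main point is the following consequence of \eqref{eq:super}, which needs no bound on second or third derivatives.

\begin{lem}\label{lem:fisher}
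Under Assumption A, let $f$ be a smooth positive probability density on $\M^N$, let $T>0$, and put $I=\int|\nabla C+T\nabla\log f|^2f$. Then
$$\int C^2f\le KN(I/T+T).$$
\end{lem}

\begin{proof}
Multiply \eqref{eq:super} by $f/s^2$, integrate, move the flows onto $f$ by a change of variables, and let $s\to0$. One integration by parts, valid as $C$ is Lipschitz, gives
\begin{equation}\label{eq:weak}
2\delta\int C^2f\le\sum_{a\ge1}\int(V_aC)\dv(fV_a)-\int(V_0C)f.
\end{equation}
Let $Z=\nabla C+T\nabla\log f$ and $m_a=\dv V_a$. On $\M^N$, the quantities $|V_a|^2$, $|m_a|$ and $|V_am_a|$ are at most $KN$. Write $\langle Z,V_a\rangle=A+B$, with $A=V_aC-Tm_a$ and $B=T\dv(fV_a)/f$. Since $(A+B)^2\ge4AB$,
$$KNI\ge4T\int(V_aC)\dv(fV_a)+4T^2\int(V_am_a)f.$$
This bounds each term of the sum in \eqref{eq:weak}. The last term equals $-\int\langle Z,V_0\rangle f-T\int m_0f\le K\sqrt{NI}+KNT$, and $\sqrt{NI}\le NI/T+T$.
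\end{proof}

\begin{lem}\label{lem:hit}
Under Assumption A, run noisy gossip from any configuration with constant parameters $T\le N^{-2}$ and $\gamma=T^6$. After an independent exponential time $\zeta$ of mean $T^{-8}$, we have $\EE\,C(w_\zeta)^2\le KNT$.
\end{lem}

\begin{proof}
Mollify $D$ to obtain smooth costs $C_\eta\ge0$ with $\sum_i|\nabla_iC_\eta|\le K$, such that $C_\eta\to C$ uniformly and $\nabla C_\eta\to\nabla C$ almost everywhere. Below, $o(1)$ refers to $\eta\to0$ with the network and $T$ fixed.

Let $f_s$ be the density at time $s$ of the diffusion with generator $\mathcal G=T\Delta-\langle\nabla C_\eta,\nabla\cdot\rangle$ started at $w$. The free energy $E(s)=\int C_\eta f_s+T\int f_s\log f_s$ is nonnegative, and
$$E'(s)=-\int|\nabla C_\eta+T\nabla\log f_s|^2f_s.$$
By Girsanov's theorem, $f_1$ has relative entropy at most $K/T$ with respect to the heat kernel at time $T$. That kernel is bounded by $(KT^{-n/2})^N$. Since $N\le T^{-1/2}$, we get $E(1)\le K$.

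The densities $f_s$, $s\ge1$, thus have entropy at most $K/T$ and are uniformly integrable. Hence $\int|\nabla C-\nabla C_\eta|^2f_s=o(1)$ uniformly in $s\ge1$. Lemma \ref{lem:fisher} now gives
$$u(w):=T^2\int_0^\infty e^{-T^2s}\int C_\eta^2f_s\,ds\le KNT+o(1).$$

We transfer this bound to gossip. The function $u$ is smooth, is bounded by $K$, and solves $u-T^{-2}\mathcal Gu=C_\eta^2$. With $G=\max_i\norm{\nabla_iu}_\infty$, this equation gives $\norm{\Delta u}_\infty\le K(G+1)/T$. Let $P_r$ be the heat semigroup of $\M^N$, so that
\begin{equation}\label{eq:duhamel}
u=P_ru-\int_0^rP_s\Delta u\,ds.
\end{equation}
The heat kernel $h_r$ of $\M$ obeys the standard bounds $\int|\nabla_x^kh_r(x,y)|dy\le Kr^{-k/2}$ for $k=1,2$ and $r\le1$. By the product structure, derivatives of order $k\le2$ of $P_rf$ in the variables of any two nodes are at most $Kr^{-k/2}\norm f_\infty$. So \eqref{eq:duhamel} gives $G\le K(r^{-1/2}+r^{1/2}\norm{\Delta u}_\infty)$. Taking $r^{1/2}=\kappa T$, we find $G\le K/T$ and $\norm{\Delta u}_\infty\le K/T^2$.

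Next take $r=1$ in \eqref{eq:duhamel}. Use the bound on first derivatives for $s<\gamma^2$, and the bound on second derivatives for the rest. This yields
$$\bigl|u(\exp_w(-\gamma H))-u(w)+\gamma\langle\nabla u,H\rangle\bigr|\le K\gamma^2T^{-2}\log(1/\gamma)$$
for $H=H(e,w)$. At regular points, the generator $\mathcal A$ of noisy gossip therefore satisfies
$$u-T^{-8}\mathcal Au=C_\eta^2-T^{-2}\langle\nabla C_\eta-\nabla C,\nabla u\rangle+O(T^2\log(1/T)).$$
By Dynkin's formula, the left side evaluated at $w_\zeta$ has expectation $u(w)$. The law of $w_\zeta$ has a density and does not depend on $\eta$. Letting $\eta\to0$ ends the proof.
\end{proof}

\begin{lem}\label{lem:barrier}
On any compact $\M$, let $U$ be a union of components of $\{C<a\}$ on which all edges have length at most $\varepsilon_0$. Suppose $a_1<a_2<a$, and $|\nabla C|^2\ge\beta>0$ on $U\cap\{a_1\le C\le a_2\}$. Suppose noisy gossip is in $U\cap\{C\le a_1\}$ at a time $\sigma$ with $T_\sigma\le\kappa\min(\beta,a-a_2)$. Then it ever leaves $U\cap\{C<a_2\}$ with probability at most
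$$e^{-(a_2-a_1)/(2T_\sigma)}+K\int_\sigma^\infty e^{-(a_2-a_1)/(2T_t)}dt.$$
\end{lem}

\begin{proof}
Along an exchange $C$ varies by at most $K\gamma_t<a-a_2$, so the process cannot leave $U$ before $C$ reaches $a_2$. Until then, consider $f=\exp((C-a_2)/(2T_t))$. It decreases when $T_t$ drops. By \eqref{eq:taylor} and $\Delta C\le K$,
$$\mathcal Af\le\frac{\gamma_t}{2T_t}\Bigl(-\frac12|\nabla C|^2+KT_t\Bigr)f.$$
This is nonpositive when $C\ge a_1$, and at most $Ke^{-(a_2-a_1)/(2T_t)}$ otherwise. As $f\ge1$ at the exit time, optional stopping gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Enlarging $K$, we may assume $\varepsilon\le\varepsilon_0$. Let $a=\lambda\varepsilon^2/4$ and $U=\{C<a\}$. By \eqref{eq:gap}, $N\le1/a$ and $\diam w<\varepsilon$ on $U$.

Choose a dyadic interval of \eqref{eq:schedule} inside $[t_0/4,t_0]$. Its parameter satisfies $T\le\kappa a^3$, and its length is $T^{-9}$. By Lemma \ref{lem:hit}, $\mathbb P(C(w_\zeta)>a/4)\le1/2$ from any start. At these parameters the mean hitting time of $\{C\le a/4\}$ is thus at most $2T^{-8}$. By the Markov property, this set is missed during the whole interval with probability at most $2^{-\lfloor1/(4T)\rfloor}$.

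For $w\in U$, let $Z^i$ be the gradient of $\frac12D(w^1,\cdot)$ at $w^i$. Integrating its Hessian along the edges gives $\langle\nabla C,Z\rangle\ge C$, while $|Z|^2\le4NC/\lambda$ by \eqref{eq:gap}. Hence $|\nabla C|^2\ge a^2C$. Lemma \ref{lem:barrier} applies at the hitting time, with $a_1=a/4$, $a_2=a/2$ and $\beta=a^3/4$. From then on $a/(8T_t)\ge T_t^{-2/3}\ge(t/2)^{2/27}$. Since $2/27>1/14$, the two failure probabilities add up to at most $\exp(-t_0^{1/14})$ for $K$ large.
\end{proof}

\subsection{Convergence without added noise}

The randomness of the edges need not excite the unstable directions of $C$. We use the randomness of the initial configuration instead.

\begin{thm}\label{thm:plain}
Let $\M$ be a simply connected compact symmetric space satisfying Assumption A. For every network and almost every initial configuration, algorithm \eqref{eq:alg} with steps \eqref{eq:steps} converges a.s. to a consensus.
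\end{thm}

We use two published results. In a simply connected compact symmetric space, the cut point along each geodesic is its first conjugate point \cite{crittenden}. Also, a continuous subanalytic function satisfies the \L{}ojasiewicz inequality locally \cite{bdl}. The cost is subanalytic, since $\exp$ is analytic and $D(x,y)=\min\{|v|^2:\exp_xv=y\}$. By compactness, for each value $C_\infty$ and all $\theta<1$ close enough to $1$,
\begin{equation}\label{eq:loj}
|C(w)-C_\infty|^\theta\le K|\nabla C(w)|
\end{equation}
at regular points where $C$ is close to $C_\infty$. In this subsection constants may depend on the network and the trajectory. Step 2 below is in the spirit of \cite{tadic,dk}, and Step 4 adapts the stable manifold argument for vanishing steps \cite{ppw} to random maps.

\begin{proof}
\emph{Step 1: the Jacobian of an exchange.} A pair off the cut locus is uniquely of the form $(\exp_m(-\xi),\exp_m\xi)$, where $m$ is the midpoint of its minimizing geodesic. An exchange replaces $\xi$ by $(1-2\gamma)\xi$, so it is injective on such pairs. Let $(\beta_k/2)^2$, $1\le k\le n$, be the eigenvalues of the form $R(\cdot,\xi,\xi,\cdot)$. There is no conjugate point, so $0\le\beta_k<\pi$. As the curvature is parallel, the Jacobi equation shows that the map from $(m,\xi)$ to the pair has Jacobian $\prod_k2\sin\beta_k/\beta_k$. The exchange thus has Jacobian
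\begin{equation}\label{eq:jac}
\prod_{k=1}^n\frac{\sin((1-2\gamma)\beta_k)}{\sin\beta_k},
\end{equation}
extended by continuity at $\beta_k=0$. Each factor is at least $1-2\gamma$. In particular, preimages of null sets are null. For every edge sequence, almost every trajectory is therefore regular at all times.

\emph{Step 2: the iterates converge.} Choose $\nu\in(1-b,b-1/2)$, and $\theta$ with $b+\nu\theta>1$. For bounded martingale differences $z_s$, the series $\sum s^\nu\gamma_sz_s$ converges a.s., so $\sum_{s\ge t}\gamma_sz_s=O(t^{-\nu})$. Summing \eqref{eq:taylor}, we see that a.s. $C(w_t)$ has a limit $C_\infty$, and that for large $t$
$$E_t:=\sum_{s\ge t}\gamma_sg_s^2\le C(w_t)-C_\infty+Kt^{-\nu}\le K(g_t^{1/\theta}+t^{-\nu}).$$
Here $g_t=|\nabla C(w_t)|$, and we used \eqref{eq:loj}. The times with $g_t\le t^{-\nu\theta}$ contribute a finite amount to $\sum\gamma_tg_t$. At the other times $E_t^\theta\le Kg_t$, so
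$$\gamma_tg_t\le K(E_t-E_{t+1})/E_t^\theta\le K(E_t^{1-\theta}-E_{t+1}^{1-\theta}).$$
Hence $\sum\gamma_tg_t<\infty$. In a Euclidean embedding, $w_{t+1}-w_t$ is the sum of $-\gamma_t\nabla C(w_t)$, a martingale difference of size $O(\gamma_t)$, and $O(\gamma_t^2)$. So $w_t$ converges a.s.

From now on, fix an edge sequence for which the series
\begin{equation}\label{eq:freq}
\sum_t\gamma_t(\mathbf 1_{e_t=e}-p_e)
\end{equation}
converges for every $e$. Almost every sequence has this property.

\emph{Step 3: the limit is regular.} Let $J_t$ be the Jacobian of $w_1\mapsto w_t$. Injectivity gives $\int J_t\le1$. By Fatou's lemma, $J_t\to\infty$ only on a null set. Suppose the endpoints of an edge $e$ converge to a pair in the cut locus. Every minimizing geodesic of the limit pair ends at a conjugate point, so $\beta=\max_k\beta_k\to\pi$ for this edge. For large $t$, the corresponding factor of \eqref{eq:jac} is at least $1+\gamma_t\beta/(\pi-\beta)$. Given any $\Lambda$, we thus have eventually
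$$\log(J_{t+1}/J_t)\ge\gamma_t(\Lambda\mathbf 1_{e_t=e}-3n).$$
Taking $\Lambda p_e>3n$ and using \eqref{eq:freq} gives $J_t\to\infty$. So for almost every initial configuration with a convergent trajectory, the limit is regular. It is critical because $\sum\gamma_tg_t<\infty$.

\emph{Step 4: the limit is not a saddle.} Let $w^*$ be a regular critical point that is not a consensus. By \eqref{eq:super}, $A=\Hess C(w^*)$ has negative eigenvalues. Let $-\alpha$ be the largest of them. In normal coordinates at $w^*$, let $A_e$ be the derivative of $H(e,\cdot)$ at $w^*$, so that $A=\sum p_eA_e$. The difference $x_t$ of two trajectories that stay in $\bar B(w^*,\eta)$ obeys
$$x_{t+1}=\bigl(I-\gamma_tA_{e_t}+O(\eta\gamma_t+\gamma_t^2)\bigr)x_t.$$
By \eqref{eq:freq}, $S_t=\sum_{s\ge t}\gamma_s(A_{e_s}-A)$ tends to zero. So $y_t=(I-S_t)x_t$ obeys
$$y_{t+1}=\bigl(I-\gamma_tA+\gamma_tO(\eta+o(1))\bigr)y_t.$$
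Split $y=y^-+y^+$ along the negative and nonnegative eigenspaces of $A$, and put $\chi(y)=|y^-|^2-|y^+|^2$. For $\eta$ small and $t$ large, $\chi(y_t)>0$ implies $\chi(y_{t+1})\ge(1+\alpha\gamma_t)\chi(y_t)$. This is impossible for a bounded sequence.

Hence, for large $t$, the closed set of positions at time $t$ whose future stays in the ball meets each line of a certain fixed direction at most once. It is null, and so is its preimage at time $1$. Countably many such open balls cover all the points $w^*$. Almost no initial configuration therefore leads to one of these points. Fubini's theorem completes the proof.
\end{proof}

\subsection{The criterion on symmetric spaces}

A simply connected compact symmetric space is a product of irreducible ones. Each factor has Ricci tensor $\rho g$ for some $\rho>0$. Let $\mu_1$ be the first nonzero eigenvalue of $-\Delta$ on that factor.

\begin{thm}\label{thm:main}
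Let $\M$ be a compact symmetric space, and fix steps as in \eqref{eq:steps}. The following are equivalent.
\begin{enumerate}
\item[(i)] $\M$ is simply connected and each irreducible factor satisfies $\mu_1\le2\rho$.
\item[(ii)] For every network, every local minimum of $C$ is a consensus.
\item[(iii)] For every network and almost every initial configuration, algorithm \eqref{eq:alg} converges a.s. to a consensus.
\item[(iv)] For every network and every initial configuration, noisy gossip satisfies $\diam w_t\to0$ a.s.
\end{enumerate}
When they hold, so does the polynomial bound of Theorem \ref{thm:poly}.
\end{thm}

The proof rests on two propositions. The first starts from the classical trace computation of \cite{hw,ohnita}, and includes the case of equality.

\begin{prop}\label{prop:good}
Condition (i) implies Assumption A.
\end{prop}

\begin{proof}
On a product $D$ is a sum, and we can take the union of the families of fields. So let $\M$ be irreducible. Let $\Phi=(\phi_1,\dots,\phi_q)$ be an orthonormal basis of the first eigenspace. Every invariant quadratic form on $T\M$ is a multiple of $g$. After a common rescaling we thus have $\sum d\phi_a^2=g$ and $|\Phi|^2=n/\mu_1$.

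Take $V_0=0$ and $V_a=\nabla\phi_a$. Then $W=\frac12\nabla\sum|\nabla\phi_a|^2=0$ and $\sum R(V_a,u,u,V_a)=\rho|u|^2$. By Bochner's formula, the invariant form $\sum|\nabla_uV_a|^2$ has trace $n(\mu_1-\rho)$. Therefore
\begin{equation}\label{eq:trace}
Q(u)=(\mu_1-2\rho)|u|^2\le0.
\end{equation}

Let $x(t)$, $0\le t\le\ell$, be a unit speed minimizing geodesic, and put $\psi=\Phi\circ x$. The speed of its image under $\Psi^a_s$ is $\sigma=1+s\psi_a''+O(s^2)$. The squared length of this image is $\ell^2(\overline{\sigma^2}-\Var\sigma)$, where mean and variance refer to uniform $t$. Summing over $a$ and both signs of $s$, we get at the pair of endpoints
$$L_sD\le2s^2\ell^2\Bigl(\mu_1-2\rho-\sum_a\Var\psi_a''\Bigr)+O(s^3).$$
Since $|\psi|^2=n/\mu_1$ and $|\psi'|=1$, we have $\langle\psi'',\psi\rangle=-1$ and $\langle\psi''',\psi'\rangle=-|\psi''|^2\le-\mu_1/n$. The fourth derivative of $\psi$ is uniformly bounded. Hence $|\psi''(t)-\psi''(t')|\ge\kappa|t-t'|$ whenever $|t-t'|\le\kappa$. As $\ell$ is bounded, this gives $\sum_a\Var\psi_a''\ge\kappa\ell^2$, and Assumption A follows.
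\end{proof}

Call \emph{trap} a nonempty compact set $Z$ of configurations with three properties: it contains no consensus, its edges are shorter than $\varepsilon_0$, and $C$ is constant on $Z$ and strictly larger on the rest of a neighborhood of $Z$. The next proposition builds one from a network shaped like $\M$ itself. Its compactness argument follows \cite{bbm}.

\begin{prop}\label{prop:trap}
If $\M$ is an irreducible simply connected compact symmetric space with $\mu_1>2\rho$, then some network with uniform edge probabilities has a trap. Its edges can be made arbitrarily short.
\end{prop}

\begin{proof}
\emph{Step 1: the continuous form \cite{smith}.} Decompose a vector field as $V=\nabla\phi+V'$ with $\dv V'=0$. In $L^2$ norms, the formulas of Bochner and Yano give
\begin{equation}\label{eq:yano}
\norm{\nabla V}^2-\rho\norm V^2\ge(\mu_1-2\rho)\norm{\nabla\phi}^2+\tfrac12\norm{\mathcal L_{V'}g}^2.
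\end{equation}
This is positive unless $V$ is a Killing field.

\emph{Step 2: interactions of range $r$.} Let $k_r(x,y)=\mathbf 1_{d(x,y)<r}/\mathrm{vol}\,B(x,r)$, and let $\sigma_r=\frac1n\int k_r(x,y)D(x,y)dy$, which is of order $r^2$. Write $P$ for parallel transport from $y$ to $x$. On $L^2$ vector fields, consider the bounded quadratic forms
\begin{align*}
\mathcal E_r(V)&=\iint k_r\,|PV(y)-V(x)|^2,\\
\mathcal H_r(V)&=\frac12\iint k_r\,\frac{d^2}{ds^2}\Big|_{s=0}D(\exp_xsV(x),\exp_ysV(y)).
\end{align*}
By \eqref{eq:app2},
$$\mathcal H_r(V)=\mathcal E_r(V)-\rho\sigma_r\norm V^2+O\bigl(r^2\mathcal E_r(V)^{1/2}\norm V+r^3\norm V^2\bigr).$$
We claim that for all small $r$, $\mathcal H_r(V)\ge r^3\norm V^2$ when $V$ is orthogonal to the Killing fields. If not, there are such unit fields $V_r$, along a sequence $r\to0$, with $\mathcal E_r(V_r)\le(\rho+o(1))\sigma_r$.

Average $PV_r(y)$ against a smooth radial kernel of mass one and range $r$. The result is within $K\mathcal E_r(V_r)^{1/2}=O(r)$ of $V_r$ in $L^2$. Its derivative has norm at most $Kr^{-1}\mathcal E_r(V_r)^{1/2}+K$, because the gradient of the kernel has integral zero. By Rellich's theorem, a subsequence of $V_r$ converges in $L^2$ to a unit field $V\in H^1$ orthogonal to the Killing fields.

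For smooth $Y$, Taylor's formula gives
$$2\int k_r(x,y)(Y(x)-PY(y))\,dy=\sigma_r\nabla^*\nabla Y(x)+O(r^3).$$
Dividing $\mathcal E_r(V_r-Y)\ge0$ by $\sigma_r$ and passing to the limit, we get $2\langle\nabla V,\nabla Y\rangle-\norm{\nabla Y}^2\le\rho$. Thus $\norm{\nabla V}^2\le\rho$, contradicting \eqref{eq:yano}. The claim is proved.

Fix such an $r$, on which constants may now depend, and an orthonormal basis $(\xi_\alpha)$ of the Killing fields. For $\Lambda$ large enough, every $V$ satisfies
\begin{equation}\label{eq:coercive}
\mathcal H_r(V)+\Lambda\sum_\alpha\langle V,\xi_\alpha\rangle^2\ge\kappa\norm V^2.
\end{equation}

\emph{Step 3: a finite network.} Partition $\M$ into $N$ cells of equal volume, with diameters tending to zero as $N\to\infty$, and pick a point $x_i$ in each. Join $i\ne j$ when $d(x_i,x_j)<r$. For large $N$ this graph is connected. With uniform probabilities, its cost at $(\exp_{x_i}v_i)_i$ is a positive multiple of
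$$f(v)=\frac1{2N^2}\sum_{i,j}k_r(x_i,x_j)D(\exp_{x_i}v_i,\exp_{x_j}v_j).$$
Take gradients for the product $\langle v,v'\rangle=\frac1N\sum\langle v_i,v_i'\rangle$, evaluate Killing fields at the $x_i$, and put $F(v)=f(v)+\frac\Lambda2\sum_\alpha\langle v,\xi_\alpha\rangle^2$. Let $B=\{\max_i|v_i|\le\eta\}$, with $\eta$ small and independent of $N$. As $N\to\infty$, three facts hold.
\begin{itemize}
\item $\max_i|(\nabla F(0))_i|\to0$. Indeed, these are Riemann sums for the integrals $-2\int k_r(x_i,y)\exp_{x_i}^{-1}y\,dy$, which vanish by the geodesic symmetry at $x_i$.
\item $\Hess F\ge\kappa I$ on $B$. At $v=0$, extend a test vector to the cells by parallel transport. The Hessian then differs from the form \eqref{eq:coercive} by $o(1)$ in operator norm, as the row and column integrals of the error in the kernel tend to zero uniformly. By the same row and column bound, it varies by $O(\eta)$ over $B$.
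\item $\langle(\nabla F(v))_i,v_i\rangle\ge\kappa|v_i|^2-(o(1)+K\norm v)|v_i|$ on $B$. Indeed, the functions $D(\exp_{x_i}\cdot,x_j)$ are uniformly strongly convex for neighbors $j$. The displacements $v_j$ and the penalty contribute $O(\norm v)$ to $(\nabla F)_i$.
\end{itemize}
By the first two facts, the minimizer $v^*$ of $F$ on $B$ has $\norm{v^*}=o(1)$. By the third, it is interior. So $\nabla f(v^*)=-\Lambda\xi$ for the Killing field $\xi=\sum\langle v^*,\xi_\alpha\rangle\xi_\alpha$.

For any Killing field $\xi$, let $\xi^*$ be the velocity at $v^*$, in the coordinates $v$, of the isometries it generates. Then $\langle\xi,\xi^*\rangle\ge(1-o(1)-K\eta)\norm\xi_{L^2}^2$. Invariance of $f$ gives $\langle\nabla f(v^*),\xi^*\rangle=0$, so the field $\xi$ above is zero. Hence $v^*$ is a critical point of $f$. Its Hessian is positive definite on $\{v:\langle v,\xi_\alpha\rangle=0\text{ for all }\alpha\}$. By the same inequality, this subspace is a complement of the tangent space to the orbit of $v^*$ under isometries. The orbit is thus a compact nondegenerate manifold of local minima. Its edges have length at most $r+2\eta$, and it contains no consensus for small $\eta$. It is a trap.
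\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) holds, Proposition \ref{prop:good}, inequality \eqref{eq:super} and Theorems \ref{thm:poly} and \ref{thm:plain} give all the other statements.

Suppose (i) fails. We first find a trap. If $\M$ is simply connected, take the trap of Proposition \ref{prop:trap} in an offending factor, times the consensus configurations of the other factors. Otherwise we use the obstruction of \cite{markdahl}. Space a ring of $N$ nodes, with uniform probabilities, evenly along a noncontractible loop of length $\ell$. On $\{C<\ell^2/N^2\}$ all edges are shorter than $\ell\sqrt{2/N}$. For large $N$, the free homotopy class of the geodesic polygon is thus constant on each component of this set. The minimizers of $C$ in the component of our ring form a trap.

Attach one more node to node $1$ by an edge $e_0$, and rescale the other probabilities. Giving this node the value $w^1$ turns the trap into a trap $Z$ of the new network. Its existence contradicts (ii). For $a$ slightly above $C(Z)$, the part $U$ of $\{C<a\}$ near $Z$ is a union of components. On it, edges are shorter than $\varepsilon_0$ and the diameter is bounded away from zero. By Sard's theorem there are $C(Z)<a_1<a_2<a$ such that $\nabla C\ne0$ on the compact set $U\cap\{a_1\le C\le a_2\}$.

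At any time $\sigma>4$, noisy gossip is in $U\cap\{C<a_1\}$ with positive probability. For large $\sigma$, Lemma \ref{lem:barrier} shows that it then stays in $U$ with probability at least $1/2$. So (iv) fails.

Finally, start \eqref{eq:alg} in a small neighborhood of a point of $Z$. With positive probability only $e_0$ is drawn before time $\sigma$. Its endpoints stay in a small convex ball, so $w_\sigma\in U\cap\{C<a_1\}$. From then on, while the process is in $U$, \eqref{eq:taylor} bounds the increase of $C$ by $K\sum_{t\ge\sigma}\gamma_t^2$ plus a martingale whose variance has the same bound. For large $\sigma$, Doob's inequality keeps $C$ below $a_2$ with probability at least $1/2$, and the steps are too short to leave $U$ from there. So (iii) fails.
\end{proof}

\section{Examples}\label{sec:ex}

The eigenvalues below are standard Casimir eigenvalues; see \cite{besse,hw,ohnita}.

\subsection{Spheres}

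On $\mathbb S^n$ we have $\mu_1=n$ and $\rho=n-1$. Gossip thus succeeds, in the sense of Theorem \ref{thm:main}, exactly when $n\ge2$. For $n\ge3$ the form \eqref{eq:trace} is negative definite. This condition is open in the $C^2$ topology on metrics, so Theorems \ref{thm:dual} and \ref{thm:poly} give the polynomial bound for all nearly round spheres of these dimensions.

\subsection{Compact groups}

Take a simple, simply connected compact group with a bi-invariant metric. Then $\mu_1/(2\rho)$ is twice the ratio of the smallest nonzero Casimir eigenvalue to that of the adjoint representation:
$$\begin{array}{c|ccc|ccccc}
&SU(m)&Sp(m)&G_2&\mathrm{Spin}(7)&\mathrm{Spin}(m),\,m\ge8&F_4&E_6&E_7\\\hline
\frac{\mu_1}{2\rho}&\frac{m^2-1}{m^2}&\frac{2m+1}{2m+2}&1&\frac{21}{20}&\frac{m-1}{m-2}&\frac43&\frac{13}9&\frac{19}{12}
\end{array}$$
For $E_8$ the ratio is $2$. Among compact simple groups, gossip therefore succeeds exactly on $SU(m)$, $Sp(m)$ and $G_2$. Passing from $SO(m)$ to its double cover removes all spurious minima for $3\le m\le6$, but not for $m\ge7$.

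The intrinsic distance matters here. On $SU(m)$ with $m\ge5$, the matrix $e^{2\pi i/m}I$ is a strict local minimum of the Frobenius distance to $I$. The chordal cost thus has a spurious minimum with only two nodes, whereas the geodesic cost has none on any network.

\subsection{Subspaces}

Compact irreducible Hermitian symmetric spaces satisfy $\mu_1=2\rho$. Gossip therefore succeeds on all complex Grassmann manifolds. It fails on the real ones, which are not simply connected. On $SU(m)/SO(m)$, the compact dual of the space of covariance matrices of determinant one, $\mu_1/(2\rho)=(m-1)(m+2)/m^2$. Gossip fails there for every $m\ge3$, although the space is simply connected.

\section{Conclusion}

On compact symmetric spaces, the fundamental group and one eigenvalue per irreducible factor decide whether geodesic gossip with steps \eqref{eq:steps} works on every network. When it does, independent vanishing noise gives a consensus time that is polynomial in the Euclidean time scale $1/\lambda$.

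Three questions remain open. We do not know whether the polynomial can be lowered to $\lambda^{-1}$ up to logarithms. Our proofs do not cover the constant midpoint step $\gamma_t=1/2$. Finally, on manifolds without symmetry, Theorem \ref{thm:dual} characterizes only the uniform absence of spurious minima, and we do not know an exact criterion for almost sure consensus.

\section*{Appendix: An expansion of the distance}

For small $\xi,v,z\in T_x\M$, let $x'=\exp_x\xi$, let $v'$ be the parallel transport of $v+z$ to $x'$, and put $\Theta=D(\exp_xv,\exp_{x'}v')$. This smooth function of $(\xi,v,z)$ vanishes to second order on $\{\xi=z=0\}$. In normal coordinates the metric is Euclidean up to quadratic terms, so $\Theta-|\xi+z|^2$ vanishes to fourth order at the origin. By the first and second variation formulas, its quartic part at $z=0$ is $-R(v,\xi,\xi,v)$. Every other quartic monomial contains $z$ and has degree at least two in $(\xi,z)$. Hence, for $|\xi|,|v|,|z|\le2s$,
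\begin{equation}\label{eq:app1}
\Theta=|\xi+z|^2-R(v,\xi,\xi,v)+O(s|z|^2+s^3|\xi|^2),
\end{equation}
where we used $2s^2|z||\xi|\le s|z|^2+s^3|\xi|^2$. For fixed $\xi$, the part of $\Theta$ of degree two in $(v,z)$ is
\begin{equation}\label{eq:app2}
|z|^2-R(v,\xi,\xi,v)+O\bigl(|\xi|^2|z|(|v|+|z|)+|\xi|^3(|v|+|z|)^2\bigr).
\end{equation}

\begin{thebibliography}{99}
\bibitem{bal} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
\bibitem{bj} A. Bellachehab, J. Jakubowicz. Random pairwise gossip on $CAT(\kappa)$ metric spaces. arXiv:1405.4190.
\bibitem{besse} A. Besse. \emph{Einstein Manifolds}. Springer, 1987.
\bibitem{bdl} J. Bolte, A. Daniilidis, A. Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17, 2007.
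\bibitem{bonnabel} S. Bonnabel. Stochastic gradient descent on Riemannian manifolds. \emph{IEEE Trans. Automat. Control} 58, 2013. arXiv:1111.5280.
\bibitem{bbm} J. Bourgain, H. Brezis, P. Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001.
\bibitem{boyd} S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem{crittenden} R. Crittenden. Minimum and conjugate points in symmetric spaces. \emph{Canad. J. Math.} 14, 1962.
\bibitem{dk} S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for \L{}ojasiewicz-landscapes. arXiv:2102.09385.
\bibitem{er} K. D. Elworthy, S. Rosenberg. Homotopy and homology vanishing theorems and the stability of stochastic flows. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{hw} R. Howard, S. W. Wei. Nonexistence of stable harmonic maps to and from certain homogeneous spaces and submanifolds of Euclidean space. \emph{Trans. Amer. Math. Soc.} 294, 1986.
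\bibitem{kajigaya} T. Kajigaya. Nonexistence of stable discrete maps into some homogeneous spaces of nonnegative curvature. arXiv preprint, 2023.
\bibitem{ls} H. B. Lawson, J. Simons. On stable currents and their application to global problems in real and complex geometry. \emph{Ann. of Math.} 98, 1973.
\bibitem{markdahl} J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. \emph{IEEE Trans. Automat. Control} 66, 2021.
\bibitem{mtg} J. Markdahl, J. Thunberg, J. Gon\c{c}alves. Almost global consensus on the $n$-sphere. \emph{IEEE Trans. Automat. Control} 63, 2018.
\bibitem{mb} A. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{ohnita} Y. Ohnita. Stability of harmonic maps and standard minimal immersions. \emph{T\^ohoku Math. J.} 38, 1986.
\bibitem{ppw} I. Panageas, G. Piliouras, X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. NeurIPS, 2019.
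\bibitem{sarlette} A. Sarlette, S. E. Tuna, V. Blondel, R. Sepulchre. Global synchronization on the circle. IFAC World Congress, 2008.
\bibitem{smith} R. T. Smith. The second variation formula for harmonic mappings. \emph{Proc. Amer. Math. Soc.} 47, 1975.
\bibitem{tadic} V. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{tron} R. Tron, B. Afsari, R. Vidal. Riemannian consensus for manifolds with bounded curvature. \emph{IEEE Trans. Automat. Control} 58, 2013.
\bibitem{zlc} Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.
\end{thebibliography}

\end{document}
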